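\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sharp bounds for Sylvester type matrices\\ and Froissart doublets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckermann, Labahn and Matos exclude Froissart doublets of a rational function by means of a coprimeness parameter and of Sylvester type matrices $S^{(\ell)}$. We replace the factor $1+\sqrt\ell$ in their bound for the pseudo-inverse of $S^{(\ell)}$ by the optimal constant $\sqrt2$. The reverse inequality, stated with constant one, turns out to be false. We find the growth of the true constant, which can be exponential in the degree, and show that the condition number is at worst squared in passing from $S^{(\ell)}$ to $S^{(0)}$. We also obtain the best constants in their lower bound for the distance between a zero and a pole, and a sharp bound for the spherical derivative.
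\end{abstract}

\section{Introduction}

Write $\C_k[z]$ for the complex polynomials of degree at most $k$. Throughout, $r=p/q$ with $p\in\C_m[z]$, $q\in\C_n[z]$ and $m,n\ge1$, and
\[
N=m+n,\qquad d=\max(m,n),\qquad d_0=\min(m,n).
\]
A Froissart doublet is a zero $z_p$ of $r$ together with a nearby pole $z_q$. Such pairs are a familiar defect of computed rational approximants, and one would like to rule them out without computing roots.

Beckermann and Matos \cite{BM} did this using the condition number of a Sylvester matrix with one extra row and two extra columns. Beckermann, Labahn and Matos \cite{BLM} embedded that matrix in a family $S^{(\ell)}$, $\ell\ge0$, where $S^{(0)}$ is the square Sylvester matrix. Following a suggestion in \cite[\S6.2]{BM} that the choice of matrix should matter little, they stated in \cite[Theorem~2.3]{BLM} that
\begin{equation}\label{old1}
\|(S^{(0)})^{-1}\|_2\le\|(S^{(\ell)})^\dagger\|_2\le(1+\sqrt\ell)\,\|(S^{(0)})^{-1}\|_2 .
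\end{equation}
In \cite[Theorem~2.5]{BLM} they bounded the chordal distance of a zero and a pole in a set $K$ by the coprimeness parameters $\epsilon_s^K$, $s=1,2$, which go back to \cite{BL,Cor}:
\begin{equation}\label{old2}
\chi(z_p,z_q)\ge\frac{\epsilon_s^K(p,q)}{2\max(m\|p\|_s,\,n\|q\|_s)} .
\end{equation}
All references to \cite{BLM} are to the arXiv version of May 2016, the only version we have used.

Our purpose is to put these two theorems in sharp form.
\begin{itemize}
\item The factor $1+\sqrt\ell$ in \eqref{old1} can be replaced by $\sqrt2$, and this is optimal for every $\ell\ge1$.
\item The left inequality in \eqref{old1} is false. The smallest factor that repairs it has exact order $d^\ell$ for fixed $\ell$, and equals $(3.20\ldots+o(1))^d$ for $\ell=d$. Nevertheless ${\rm cond}(S^{(0)})\le\sqrt5\,{\rm cond}(S^{(\ell)})^2$ always holds, and the exponent is optimal.
\item In \eqref{old2} the maximum can be replaced by a minimum for every $K$, and we find the best constants for all $m,n,s$. In the corresponding bound of \cite{BM} in terms of the condition number, we reduce the factor of order $N^{3/2}$ to one of order $d_0$.
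\end{itemize}

Among later work, Fricain, Hartmann, Ross and Timotin \cite{FHRT} bound $\|(S^{(0)})^{-1}\|$ in terms of the values of each polynomial at the roots of the other, with constants depending on the degrees. We know of no later improvement of \eqref{old1} or \eqref{old2}. Our proofs use ideas from the study of norms of factors of polynomials \cite{Boyd,Kneser} and of polynomials with a prescribed zero \cite{Aziz,DR,RM}. These are credited where they occur.

The results are stated and discussed in \S2 and proved in \S3. Some remaining questions are collected in \S4.

\section{Main results}

We identify a polynomial $c$ with its coefficient vector, whose norms are $\|c\|_1$ and $\|c\|_2$. The symbol $\|c\|_\infty$ denotes the maximum of $|c|$ on the unit circle $\T$. Thus
\[
\|c\|_2\le\|c\|_\infty\le\|c\|_1\le\sqrt{k+1}\,\|c\|_2\qquad(c\in\C_k[z]).
\]
For pairs we put $\|(u,v)\|_2^2=\|u\|_2^2+\|v\|_2^2$. Arc length on $\T$ is normalized to have total mass one.

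\subsection{Sylvester type matrices of different sizes}

\begin{definition}
For $\ell\ge0$, let $S^{(\ell)}=S^{(\ell)}(p,q)$ be the matrix in the monomial bases of
\[
\C_{n+\ell-1}[z]\times\C_{m+\ell-1}[z]\to\C_{N+\ell-1}[z],\qquad (u,v)\mapsto pu+qv .
\]
We call $p/q$ \emph{nondegenerate} if $p,q$ are coprime and $\deg p=m$ or $\deg q=n$. In this case we set
\[
\gamma_\ell=\|(S^{(\ell)})^\dagger\|_2,\qquad \kappa_\ell={\rm cond}(S^{(\ell)})=\|S^{(\ell)}\|_2\,\gamma_\ell .
\]
\end{definition}

It is classical that $p/q$ is nondegenerate if and only if $S^{(\ell)}$ has full row rank. The kernel then consists of the pairs $h\cdot(q,-p)$ with $\deg h<\ell$ and has dimension $\ell$. Moreover, $(S^{(\ell)})^\dagger f$ is the solution of $pu+qv=f$ of least norm, and it is the only solution orthogonal to the kernel.

\begin{theorem}\label{thm_up}
If $p/q$ is nondegenerate and $0\le j<\ell$, then
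\[
\gamma_\ell\le\sqrt2\,\gamma_j .
\]
For no pair $j<\ell$ can $\sqrt2$ be replaced by a smaller constant independent of $m,n$.
\end{theorem}

The opposite comparison is more delicate.

\begin{example}
Let $m=n=1$, $p=2+z$ and $q=1+2z$. Then $\gamma_0=1$, whereas
\[
S^{(1)}(S^{(1)})^*=\begin{pmatrix}5&4&0\\4&10&4\\0&4&5\end{pmatrix}
\]
has smallest eigenvalue $(15-\sqrt{153})/2>1$. Hence $\gamma_1<\gamma_0$, contrary to \eqref{old1}. The block formula used in the proof in \cite{BLM} gives a right inverse, which in general is not the pseudo-inverse. \qed
\end{example}

We therefore study
\[
R=R(m,n,\ell)=\sup\{\gamma_0/\gamma_\ell:\ p/q\text{ nondegenerate}\}.
\]
It is governed by an extremal problem for products of polynomials,
\[
A(k,\ell)=\max\Bigl\{\frac{\|a\|_2\,\|c\|_\infty}{\|ac\|_2}:\ 0\ne a\in\C_k[z],\ 0\ne c\in\C_\ell[z]\Bigr\}.
\]
Its size is described by the explicit quantity
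\[
E(k,\ell)=\exp\Bigl((k+\ell)\,\Lambda\Bigl(\frac{\ell}{k+\ell}\Bigr)\Bigr),\qquad
\Lambda(t)=\int_0^t\log\cot\frac{\pi x}{2}\,dx .
\]
Since $\Lambda(1-t)=\Lambda(t)$, the function $E$ is symmetric, and it equals $1$ if one argument vanishes.

\begin{theorem}\label{thm_down}
Let $\ell\ge1$ and $\mu=\min(d,\ell+1)$. Then
\begin{equation}\label{RA}
\sqrt{\frac{N}{N+\ell}}\;A(d-1,\ell)\le R\le A(d-1,\ell)
\end{equation}
and
\begin{equation}\label{RE}
\frac{1}{6\mu}\,E(d-1,\ell)\le R\le6\mu\,E(d-1,\ell).
\end{equation}
\end{theorem}

Thus $R$ is asymptotically equal to $A(d-1,\ell)$ when $\ell/N\to0$. Three special cases are worth recording.

\begin{corollary}\label{cor}
{\bf (a)} For $\ell=1$ we have $\sqrt{N/(N+1)}\le R\,\sin\frac{\pi}{2d+2}\le1$.

{\bf (b)} For fixed $\ell$ and $d\to\infty$, $R$ has exact order $d^{\ell}$. For fixed $d$ and $\ell\to\infty$, it has exact order $\ell^{d-1}$.

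{\bf (c)} For $\ell=d\to\infty$ we have $R^{1/d}\to e^{4G/\pi}=3.20\ldots$, where $G$ is Catalan's constant.
\end{corollary}

So the two matrices compared in \cite[\S6.2]{BM} are equivalent up to a factor of about $2d/\pi$, but there is no polynomial equivalence uniformly in $\ell$. Even so, a large gap can occur only if both matrices are ill-conditioned.

\begin{theorem}\label{thm_cond}
If $p/q$ is nondegenerate and $\ell\ge0$, then
\[
\kappa_\ell\le\sqrt{2\lceil N/d_0\rceil}\;\kappa_0\qquad\text{and}\qquad \kappa_0\le\sqrt5\,\kappa_\ell^2 .
\]
The exponent $2$ is optimal: for some absolute constant $c_0>0$ there are pairs $(p,q)$, with $m=n$ and arbitrarily large $\kappa_0$, such that $\kappa_0\ge c_0\kappa_\ell^2$ for all sufficiently large $\ell$.
\end{theorem}

For $m=n$ this reads $\kappa_\ell/2\le\kappa_0\le\sqrt5\,\kappa_\ell^2$, with no dependence on $n$ or $\ell$.

\subsection{Coprimeness and Froissart doublets}

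Put $w_j(z)=\sum_{i=0}^{j-1}|z|^{2i}$. The chordal metric is $\chi(x,y)=|x-y|/\sqrt{w_2(x)w_2(y)}$. For $K\subset\C$, the coprimeness parameters of \cite{BLM} are
\begin{align*}
\epsilon_1^K(p,q)&=\inf_{z\in K}\max\Bigl(\frac{|p(z)|}{\max(1,|z|)^m},\frac{|q(z)|}{\max(1,|z|)^n}\Bigr),\\
\epsilon_2^K(p,q)&=\inf_{z\in K}\Bigl(\frac{|p(z)|^2}{w_{m+1}(z)}+\frac{|q(z)|^2}{w_{n+1}(z)}\Bigr)^{1/2}.
\end{align*}
Our bounds involve the constants
\[
C_{1,k}=\max(k,\sqrt2),\qquad C_{2,k}=\sqrt{k(k+2)/3}.
\]

\begin{theorem}\label{thm_eps}
Let $p,q\ne0$, and let $z_p,z_q\in K$ satisfy $p(z_p)=q(z_q)=0$. Then, for $s\in\{1,2\}$,
\begin{equation}\label{new2}
\chi(z_p,z_q)\ge\frac{\epsilon_s^K(p,q)}{\min(C_{s,m}\|p\|_s,\ C_{s,n}\|q\|_s)} .
\end{equation}
For all $m,n,s$, neither constant can be decreased, even if $K=\C$. In addition,
\begin{equation}\label{hyp1}
|z_p-z_q|\ge|1-z_p\overline{z_q}|\;\frac{\epsilon_2^K(p,q)}{\min(\|p\|_2,\|q\|_2)} .
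\end{equation}
\end{theorem}

The assumption $z_p,z_q\in K$ is also needed in \eqref{old2}, where it is left implicit. In \cite{BLM} the minimum is available only for $K$ lying on one side of $\T$, and the constant is $2k$ in place of $C_{s,k}$. Inequality \eqref{hyp1} shows that, at a fixed distance from $\T$, the degrees play no role.

For zeros and poles in the closed unit disk, \cite[Theorem~1.3(a)]{BM} gives $|z_p-z_q|\ge1/(3\sqrt2\,(N+1)^{3/2}\kappa_1)$, a bound which also covers small perturbations of $r$. Since $|z_p-z_q|\ge\chi(z_p,z_q)$, the next theorem improves its order for $r$ itself.

\begin{theorem}\label{thm_kappa}
Let $p/q$ be nondegenerate, and let $z_p,z_q\in\C$ satisfy $p(z_p)=q(z_q)=0$. Then, for every $\ell\ge0$,
\[
\chi(z_p,z_q)\ge\frac{1}{\max(d_0,\sqrt2)\;\kappa_\ell}
\qquad\text{and}\qquad
|z_p-z_q|\ge\frac{|1-z_p\overline{z_q}|}{\kappa_\ell}.
\]
\end{theorem}

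\subsection{Spherical derivatives}

The third indicator in \cite{BLM} is $\nu(r)(z)=(1+|z|^2)|r'(z)|/(1+|r(z)|^2)$. For $m=n$ it satisfies a sharp inequality of Bernstein type.

\begin{theorem}\label{thm_sph}
Let $m=n\ge2$, let $r=p/q$ be nondegenerate, and let $\ell\ge0$. Then, for all $x,y\in\C$,
\[
\chi(r(x),r(y))\le n\kappa_\ell\,\chi(x,y),\qquad \nu(r)(x)\le n\kappa_\ell .
\]
Every zero $z_p$ and pole $z_q$ of $r$ satisfy $\chi(z_p,z_q)\ge\sin\frac{\pi}{2n\kappa_\ell}$.
\end{theorem}

\begin{example}
Take $p=z^n-e^{i\phi}$ and $q=z^n-e^{-i\phi}$ with $0<\phi\le\pi/2$. The squared singular values of $S^{(0)}$ are $2\pm2\cos\phi$, so $\kappa_0=\cot(\phi/2)$. A direct computation gives $\nu(r)(1)=n\cot(\phi/2)$. Hence the bound $\nu(r)\le n\kappa_0$ is attained for every $n$ and every value of $\kappa_0$.

The points $z_p=e^{i\phi/n}$ and $z_q=e^{-i\phi/n}$ satisfy $\chi(z_p,z_q)=\sin(\phi/n)\le2/(n\kappa_0)$. For $\phi=\pi/2$ this gives equality in the last assertion of Theorem~\ref{thm_sph}. Since $\kappa_\ell\le2\kappa_0$, the first bound of Theorem~\ref{thm_kappa} has the right order for $m=n$ and every $\ell$. \qed
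\end{example}

\section{Proofs of the theorems}

The sharpness statements in Theorems~\ref{thm_up} and~\ref{thm_down} come from pairs close to degenerate ones. For these we use a standard first order perturbation result.

\begin{lemma}\label{lem_pert}
Let $S_0,S_1$ be matrices of the same size with $X=\ker S_0^*\ne\{0\}$. Let $B:\ker S_0\to X$ be $S_1$ followed by the orthogonal projection onto $X$. If $B$ is onto, then $S_0+\eta S_1$ has full row rank for small $\eta>0$, and $\eta\|(S_0+\eta S_1)^\dagger\|_2\to\|B^\dagger\|_2$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\ker S_0$. Then $\beta=1/\|B^\dagger\|_2$ is the minimum of $\|\Pi S_1^*x\|_2$ over unit vectors $x\in X$. Let $\sigma(\eta)$ be the minimum of $\|(S_0+\eta S_1)^*x\|_2$ over all unit vectors.

Take a minimizer $x$ for $\beta$, and choose $x'$ with $S_0^*x'=(I-\Pi)S_1^*x$. Then $(S_0+\eta S_1)^*(x-\eta x')=\eta\Pi S_1^*x+O(\eta^2)$, so $\limsup\sigma(\eta)/\eta\le\beta$. Consequently, minimizers $x_\eta$ for $\sigma(\eta)$ satisfy $S_0^*x_\eta=O(\eta)$ and accumulate only in $X$. As $\Pi S_0^*=0$, we have $\sigma(\eta)\ge\eta\|\Pi S_1^*x_\eta\|_2$, whence $\liminf\sigma(\eta)/\eta\ge\beta$.
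\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_up}]
Put $M=N+j$ and $t=\lfloor(N+\ell)/M\rfloor$. Split $f\in\C_{N+\ell-1}[z]$ as $f'+f''$, where $f'$ contains the terms of degree less than $tM$. Since $tM>\ell-j$, we can write
\[
f'=\sum_{i=0}^{t-1}z^{iM}f_i,\qquad f''=z^{\ell-j}f_t,\qquad f_0,\dots,f_t\in\C_{M-1}[z].
\]
Let $Y_i=(S^{(j)})^\dagger f_i$ and $Y=\sum_{i<t}z^{iM}Y_i+z^{\ell-j}Y_t$. No shift exceeds $\ell-j$, so $Y$ lies in the domain of $S^{(\ell)}$, and $S^{(\ell)}Y=f$. The components of each $Y_i$ have degree less than $M$, so the first $t$ summands are mutually orthogonal. Therefore
\[
\|Y\|_2\le\gamma_j(\|f'\|_2+\|f''\|_2)\le\sqrt2\,\gamma_j\|f\|_2 .
\]

For sharpness, fix an integer $J\ge2$ and let
\[
a=\sum_{i=0}^{J-1}z^{i(\ell+1)},\quad m=n=\deg a+2,\quad p=za,\quad q=z+\eta(1+z^n).
\]
For $k\in\{j,\ell\}$ we apply Lemma~\ref{lem_pert} with $S_0=S^{(k)}(za,z)$ and $S_1=S^{(k)}(0,1+z^n)$. Here $\ker S_0=\{(h,-ah):h\in\C_{k+1}[z]\}$ has dimension $k+2$. Hence $X$ has dimension $2$, and it is spanned by $1$ and $z^{2n+k-1}$. In this basis $B(h,-ah)=-(h_0,h_{k+1})$, where the $h_i$ are the coefficients of $h$. Moreover,
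\[
\|(h,-ah)\|_2^2=(J+1)\|h\|_2^2+2(J-1)\,{\rm Re}(h_0\overline{h_{\ell+1}}).
\]
For $k=j$ the last term vanishes, so $\|B^\dagger\|_2^2=J+1$. For $k=\ell$ we get $\|B^\dagger\|_2^2=2J$. Thus $\gamma_\ell^2/\gamma_j^2\to2J/(J+1)$ as $\eta\to0$, and $J$ is arbitrary.
\end{proof}

We turn to estimates for $A(k,\ell)$. Put
\[
\Theta(t)=\int_0^t\log\Bigl(2\cos\frac{\pi x}{2}\Bigr)dx\qquad(0\le t\le1).
\]
Then $\Theta(1)=0$, and differentiation shows that $\Lambda(t)=\Theta(t)+\Theta(1-t)$. For real $x,y>0$ and $t=y/(x+y)$,
\[
\frac{\partial}{\partial x}\log E(x,y)=\Lambda(t)-t\Lambda'(t)=\int_0^t\frac{\pi u}{\sin\pi u}\,du .
\]
The inequalities $\pi u(1-u)\le\sin\pi u\le\pi(1-u)$ now give
\begin{equation}\label{dE}
\log\Bigl(1+\frac yx\Bigr)-1\le\frac{\partial}{\partial x}\log E(x,y)\le\log\Bigl(1+\frac yx\Bigr)\le\frac yx .
\end{equation}

Boyd \cite{Boyd} proved that $\|a\|_\infty\|c\|_\infty\le(e^{2G/\pi})^{\deg ac}\|ac\|_\infty$. The next lemma follows his approach through Mahler measures, with a parameter added to keep track of the two degrees. The analogue for an interval is due to Kneser \cite{Kneser}.

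\begin{lemma}\label{lem_boyd}
If $k,\ell\ge1$, $a\in\C_k[z]$ and $c\in\C_\ell[z]$, then $\|a\|_\infty\|c\|_\infty\le E(k,\ell)\|ac\|_\infty$.
\end{lemma}

\begin{proof}
Let $M=k+\ell$ and assume $\|ac\|_\infty=1$. Choose $\zeta,\xi\in\T$ at which $|a|$ and $|c|$, respectively, are maximal. With $\tau=\tan\frac{\pi\ell}{2M}$, put $x=\zeta+\tau\xi\omega$ and $y=1+\tau\omega$, and consider the polynomials in $\omega$
\[
\tilde a=y^ka(x/y),\qquad \tilde c=y^\ell c(x/y).
\]
The constant term of $\tilde a$ is $a(\zeta)$, and the coefficient of $\omega^\ell$ in $\tilde c$ is $\tau^\ell c(\xi)$. The maximum principle gives $|\tilde a\tilde c|\le\max(|x|,|y|)^M$. By Jensen's formula,
\[
\log\bigl(\tau^\ell\|a\|_\infty\|c\|_\infty\bigr)\le\int_\T\log|\tilde a\tilde c|\,|d\omega|\le MH,
\qquad H=\int_\T\log\max(|x|,|y|)\,|d\omega| .
\]
Using Jensen's formula twice more, and exchanging the integrals,
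\[
H=\int_\T\!\int_\T\log|x-zy|\,|dz|\,|d\omega|=\int_\T\log\max\bigl(|\zeta-z|,\tau|\xi-z|\bigr)\,|dz| .
\]
The integral of $\log|\xi-z|$ over a set of measure $t$ is largest for the arc centred at $-\xi$, where it equals $\Theta(t)$. The same holds with $\zeta$ in place of $\xi$. Taking for $t$ the measure of the set where $\tau|\xi-z|>|\zeta-z|$, we obtain $H\le t\log\tau+\Lambda(t)$. This concave function of $t$ is maximal at $t=\ell/M$. Hence $MH\le\ell\log\tau+\log E(k,\ell)$.
\end{proof}

\begin{lemma}\label{lem_A}
{\bf (a)} If $0\le\ell\le k$ and $k\ge1$, then $A(k,\ell)\le2\sqrt{e(\ell+1)}\,E(k,\ell)$.

{\bf (b)} If $k\ge0$, $\ell\ge1$ and $\mu=\min(k,\ell)+1$, then
\[
A(k,\ell)\ge\frac{1}{2e\mu}\sqrt{\frac{k+\ell+1}{k+1}}\;E(k,\ell).
\]
\end{lemma}

\begin{proof}
Write $M=k+\ell$.

(a) Since $A(k,0)=1$, assume $\ell\ge1$. Let $j=\lfloor k/(2\ell)\rfloor$, and for $\zeta\in\T$ put $D_\zeta(z)=\frac1{j+1}\sum_{i=0}^j(\bar\zeta z)^i$. Then $D_\zeta(\zeta)=1$, and $\int_\T|D_\zeta(z)|^2|d\zeta|=1/(j+1)$ for $z\in\T$. Lemma~\ref{lem_boyd}, applied to $aD_\zeta$ and $c$, gives
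\[
|a(\zeta)|\,\|c\|_\infty\le E(k+j,\ell)\sqrt{M+j+1}\;\|acD_\zeta\|_2 .
\]
Squaring and integrating over $\zeta$ yields
\[
A(k,\ell)^2\le E(k+j,\ell)^2\Bigl(1+\frac{M}{j+1}\Bigr).
\]
Here $M/(j+1)\le4\ell$, and $E(k+j,\ell)^2\le e\,E(k,\ell)^2$ by \eqref{dE}.

(b) Factor $1+z+\dots+z^M=ac$ with $a,c$ monic, where $c$ has the roots $e^{2\pi ij/(M+1)}$, $1\le j\le\ell$, and $a$ has the other $k$ roots. Evaluate $c$ at the point of $\T$ opposite the middle of its arc of roots. By concavity of $\log\cos$,
\[
\log\|c\|_\infty\ge\sum_{j=1}^\ell\log\Bigl(2\cos\frac{\pi(j-(\ell+1)/2)}{M+1}\Bigr)\ge(M+1)\,\Theta\Bigl(\frac{\ell}{M+1}\Bigr).
\]
The same estimate holds for $a$, with $k$ in place of $\ell$. Let $\lambda=\max(k,\ell)$, so that $\lambda+\mu=M+1$. Using $\Theta'\le\log2$ and then \eqref{dE}, we find
\[
\|a\|_\infty\|c\|_\infty\ge\frac12E(\mu,\lambda)\ge\frac{M+1}{2e\mu}\,E(\mu-1,\lambda)=\frac{M+1}{2e\mu}\,E(k,\ell).
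\]
Finally, $\|a\|_2\ge\|a\|_\infty/\sqrt{k+1}$ and $\|ac\|_2=\sqrt{M+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_down}]
\emph{Upper bounds.} Let $\|f\|_2=1$ and $Y=(S^{(0)})^{-1}f$. Both components of $Y$ lie in $\C_{d-1}[z]$. The pairs $cY$ with $c\in\C_\ell[z]$ form a subspace of dimension $\ell+1$ of the domain of $S^{(\ell)}$, whose kernel has dimension $\ell$. Hence $cY$ is orthogonal to the kernel for some $c\ne0$. For this $c$ we have $cY=(S^{(\ell)})^\dagger(cf)$, and so
\[
\|cY\|_2\le\gamma_\ell\|cf\|_2\le\gamma_\ell\min\bigl(\|c\|_\infty,\sqrt N\,\|c\|_2\bigr).
\]
Applying the definition of $A$ to each component of $Y$ gives
\[
\|c\|_\infty\|Y\|_2\le A(d-1,\ell)\|cY\|_2,\qquad \|c\|_2\|Y\|_2\le A(\ell,d-1)\|cY\|_2 .
\]
Consequently,
\[
R\le\min\bigl(A(d-1,\ell),\ \sqrt N\,A(\ell,d-1)\bigr).
\]
This contains the upper bound in \eqref{RA}. Apply Lemma~\ref{lem_A}(a) to the first entry if $\ell\le d-1$, and to the second if $\ell\ge d$. As $N\le2d$, in both cases $R\le2\sqrt{2e}\,\mu\,E(d-1,\ell)$, and $2\sqrt{2e}<6$.

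\emph{Lower bounds.} By symmetry assume $m=d$. Let $a$ have exact degree $m-1$ with $a(1)\ne0$, let $b>0$, and put
\[
p=(z-1)a,\qquad q=b(z-1)+\eta .
\]
For $k\in\{0,\ell\}$ we apply Lemma~\ref{lem_pert} with $S_0=S^{(k)}((z-1)a,b(z-1))$ and $S_1=S^{(k)}(0,1)$. Now $\ker S_0=\{(bh,-ah):h\in\C_k[z]\}$. Hence $X$ has dimension one, and it is spanned by the unit vector $(1,\dots,1)^T/\sqrt{N+k}$. In this basis $B(bh,-ah)=-a(1)h(1)/\sqrt{N+k}$. Therefore
\[
\lim_{\eta\to0}\frac1{\eta\gamma_k}=\frac{|a(1)|}{\sqrt{N+k}}\max_{0\ne h\in\C_k[z]}\frac{|h(1)|}{(b^2\|h\|_2^2+\|ah\|_2^2)^{1/2}} .
\]
Divide the formula for $k=\ell$ by that for $k=0$, and let $b\to0$. For every nonzero $c\in\C_\ell[z]$ we obtain
\[
R\ge\sqrt{\frac N{N+\ell}}\;\frac{\|a\|_2\,|c(1)|}{\|ac\|_2}.
\]
By continuity this holds for all nonzero $a\in\C_{d-1}[z]$. A rotation of the variable in $a$ and $c$ replaces $|c(1)|$ by $\|c\|_\infty$, which proves \eqref{RA}. The lower bound in \eqref{RE} now follows from Lemma~\ref{lem_A}(b), since $N/(N+\ell)\ge d/(d+\ell)$ and $2e<6$.
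\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $c=\alpha+\beta z$, the Gram matrix of $a\mapsto ac$ on $\C_{d-1}[z]$ is a tridiagonal Toeplitz matrix of order $d$ (compare \cite{DR}). Its smallest eigenvalue is
\[
|\alpha|^2+|\beta|^2-2|\alpha\beta|\cos\frac\pi{d+1}\ \ge\ (|\alpha|+|\beta|)^2\sin^2\frac{\pi}{2d+2},
\]
with equality if $|\alpha|=|\beta|$. Thus $A(d-1,1)=1/\sin\frac\pi{2d+2}$, and (a) follows from \eqref{RA}. Parts (b) and (c) follow from \eqref{RE}, because $\Lambda(t)=t\log\frac{2e}{\pi t}+O(t^3)$ as $t\to0$ and $\Lambda(1/2)=2G/\pi$.
\end{proof}

For the remaining proofs let $L=N+\ell$ and $\pi_j(z)=(1,z,\dots,z^{j-1})$. As in \cite{BLM}, we use the identity
\begin{equation}\label{row}
\pi_L(z)\,S^{(\ell)}=\bigl(p(z)\,\pi_{n+\ell}(z),\ q(z)\,\pi_{m+\ell}(z)\bigr).
\end{equation}
Taking norms gives, for nondegenerate $p/q$ and all $z\in\C$,
\begin{equation}\label{test}
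\frac1{\gamma_\ell^2}\le\frac{|p(z)|^2w_{n+\ell}(z)+|q(z)|^2w_{m+\ell}(z)}{w_L(z)}\le\|S^{(\ell)}\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_cond}]
Write an element of the domain of $S^{(\ell)}$ as $Y=\sum_iz^{id_0}Y_i$ with $Y_i\in\C_{d_0-1}[z]^2$. Then $S^{(\ell)}Y=\sum_iz^{id_0}S^{(0)}Y_i$, and each power of $z$ occurs in at most $\lceil N/d_0\rceil$ summands. Hence $\|S^{(\ell)}\|_2^2\le\lceil N/d_0\rceil\,\|S^{(0)}\|_2^2$. Together with Theorem~\ref{thm_up}, this gives the first inequality.

For the second, let $\ell\ge1$, $\|f\|_2=1$, $Y=(S^{(0)})^{-1}f$ and $F=(q,-p)$. Both $Y$ and $z^\ell Y$ lie in the domain of $S^{(\ell)}$, so
\[
Y=U_0+h_0F,\qquad z^\ell Y=U_1+h_1F,
\]
where $\deg h_i<\ell$, $U_i$ is orthogonal to the kernel, and $\|U_i\|_2\le\gamma_\ell$. Eliminating $Y$ gives $(z^\ell h_0-h_1)F=U_1-z^\ell U_0$. By \eqref{test}, $|p|^2+|q|^2\ge\gamma_\ell^{-2}$ on $\T$. Since $z^\ell h_0$ and $h_1$ are orthogonal, it follows that
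\[
\|h_0\|_2^2+\|h_1\|_2^2\le\gamma_\ell^2\,\|U_1-z^\ell U_0\|_2^2\le4\gamma_\ell^4 .
\]
Choose $i$ with $\|h_i\|_2^2\le2\gamma_\ell^4$. Both $ph_i$ and $qh_i$ have norm at most $\|S^{(\ell)}\|_2\|h_i\|_2$, and so
\[
\|Y\|_2^2=\|U_i\|_2^2+\|h_iF\|_2^2\le\gamma_\ell^2(1+4\kappa_\ell^2)\le5\gamma_\ell^2\kappa_\ell^2 .
\]
Thus $\gamma_0\le\sqrt5\,\gamma_\ell\kappa_\ell$. It remains to note that $\|S^{(0)}\|_2\le\|S^{(\ell)}\|_2$.

\emph{Optimality of the exponent.} Let $P_+$ be the orthogonal projection of $L^2(\T)$ onto the Hardy space $H^2$, and put $\varphi(z)=\max({\rm Re}\,z,0)$. Let $b$ be the $L^2$ norm of $P_+\varphi$ over the left half of $\T$. Then $b>0$, because a nonzero function in $H^2$ cannot vanish on an arc. For $T\ge1$, the function $W=1+T^2\varphi$ equals $1$ on the left half of $\T$. Hence
\[
\|W^{-1/2}P_+W\|_2\ge bT^2-1,\qquad\|W^{-1/2}\|_2\ge\frac1{\sqrt2},\qquad\frac1{\sqrt2\,T}\le W^{-1/2}\le1 .
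\]
By the theorems of Weierstrass and Fej\'er--Riesz, $1/W$ is a uniform limit on $\T$ of functions $|q|^2$, where $q$ is a polynomial with no zeros in the closed unit disk. So we can fix $n\ge1$ and such a $q\in\C_n[z]$ with
\[
\|qP_+(|q|^{-2})\|_2\ge bT^2-2,\qquad\|q\|_2\ge\frac12,\qquad\frac1{2T}\le|q|\le2\ \text{ on }\T .
\]
Put $m=n$ and $p(z)=z^n\overline{q(1/\bar z)}$. Then $p$ has $n$ zeros, all in the open disk, so $p/q$ is nondegenerate.

Let $(u,v)=(S^{(0)})^{-1}z^n$. On $\T$ we have $pq=z^n|q|^2$, and therefore $u/q+v/p=|q|^{-2}$. Here $u/q\in H^2$, while $v/p$ is analytic for $|z|\ge1$ and vanishes at infinity. Thus $u=qP_+(|q|^{-2})$. As $\|S^{(0)}\|_2\ge\|q\|_2$, we get $\kappa_0\ge(bT^2-2)/2$.

Next choose a Taylor polynomial $g\in\C_J[z]$ of $1/q$ with $\|qg-1\|_\infty\le1/4$, so that $\|g\|_\infty\le5T/2$. Let $\ell\ge2J$. Split $f\in\C_{2n+\ell-1}[z]$ as $f_1+f_2$, where $f_1$ contains the terms of degree less than $n+J$. On $\T$ define
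\[
Zf=(z^{-n}\,\overline g\,f_2,\ gf_1).
\]
Both components belong to $\C_{n+\ell-1}[z]$, we have $\|Z\|_2\le5T/2$, and
\[
S^{(\ell)}Zf-f=(qg-1)f_1+\overline{(qg-1)}\,f_2 .
\]
Hence $\|S^{(\ell)}Z-I\|_2\le1/2$, and $Z(S^{(\ell)}Z)^{-1}$ is a right inverse of $S^{(\ell)}$ of norm at most $5T$. Since $\|S^{(\ell)}\|_2\le\sqrt2\,\|q\|_\infty<3$, we conclude that $\kappa_\ell\le15T$. Taking $T$ large finishes the proof.
\end{proof}

The bounds on doublets rest on two lemmas. Let $\delta_k(x,y)$ be the sine of the angle between the complex lines spanned by $\pi_{k+1}(x)$ and $\pi_{k+1}(y)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{angle}
\max\{|c(x)|:\ c\in\C_k[z],\ c(y)=0,\ \|c\|_2=1\}=\sqrt{w_{k+1}(x)}\;\delta_k(x,y).
\end{equation}

\begin{lemma}\label{lem_delta}
For $k\ge1$ and $x,y\in\C$,
\[
\delta_k(x,y)\le C_{2,k}\,\chi(x,y),\qquad|1-x\bar y|\,\delta_k(x,y)\le|x-y| .
\]
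Moreover, $\delta_k(x,1)/\chi(x,1)\to C_{2,k}$ as $x\to1$.
\end{lemma}

\begin{proof}
Put $\theta_j=\pi j/(k+1)$ and $\omega_j=e^{2i\theta_j}$, so that $g(t)=1+\dots+t^k=\prod_{j=1}^k(t-\omega_j)$. Then
\[
1-\delta_k^2=\frac{g(x\bar y)g(\bar xy)}{g(|x|^2)g(|y|^2)}=\prod_{j=1}^k(1+e_j),\qquad
e_j=\frac{\omega_j|x-y|^2}{(|x|^2-\omega_j)(|y|^2-\omega_j)} .
\]
For real $t$ we have $|t-\omega_j|^2=(1+t)^2\sin^2\theta_j+(1-t)^2\cos^2\theta_j$. Hence $|e_j|\le\chi(x,y)^2/\sin^2\theta_j$. The first inequality follows from $\prod|1+e_j|\ge1-\sum|e_j|$ and the classical identity $\sum_{j=1}^k\sin^{-2}\theta_j=k(k+2)/3$. For $y=1$ and $x\to1$ we have $e_j/\chi^2\to-\sin^{-2}\theta_j$, which gives the limit.

For the second inequality we use
\begin{equation}\label{blaschke}
|1-x\bar y|^2-|x-y|^2=(1-|x|^2)(1-|y|^2).
\end{equation}
If the right side is not positive, the claim follows from $\delta_k\le1$. Otherwise
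\[
1-\delta_k^2=\frac{|1-(x\bar y)^{k+1}|^2}{(1-|x|^{2k+2})(1-|y|^{2k+2})}\Bigl(1-\frac{|x-y|^2}{|1-x\bar y|^2}\Bigr),
\]
and the first factor is at least $1$ by \eqref{blaschke} applied to $x^{k+1},y^{k+1}$.
\end{proof}

For $|x|=|y|=1$ and $k\ge2$, the next lemma is the inequality of Rahman and Mohammad \cite{RM}. Sampling at the roots of $z^k+1$ is a familiar device for such problems; see \cite{Aziz}.

\begin{lemma}\label{lem_zero}
If $k\ge1$, $c\in\C_k[z]$ and $c(y)=0$, then for all $x\in\C$
\[
|c(x)|^2\le C_{1,k}^2\;\frac{w_2(x)w_k(x)}{2k}\;\chi(x,y)^2\,\|c\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
By rotation and continuity we may assume $y=e^t$ with $t\ne0$ real. Write $c=(z-y)a$. Since $\deg a<k$,
\[
\|a\|_2^2=\frac1k\sum_{\zeta^k=-1}|a(\zeta)|^2\le\frac{\|c\|_\infty^2}{k}\sum_{\zeta^k=-1}\frac1{|\zeta-y|^2}
=\frac{(1-y^k)\,\|c\|_\infty^2}{(1-y^2)(1+y^k)} .
\]
The last equality follows for $y<1$ by averaging the Fourier series of the Poisson kernel. It persists for $y>1$ because both sides are rational in $y$. Hence
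\[
w_2(y)\|a\|_2^2\le\frac{\tanh(kt/2)}{\tanh t}\,\|c\|_\infty^2\le\max\Bigl(1,\frac k2\Bigr)\|c\|_\infty^2=\frac{C_{1,k}^2}{2k}\|c\|_\infty^2 .
\]
Now use $|c(x)|^2\le|x-y|^2w_k(x)\|a\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_eps}]
Since $z_q\in K$ and $q(z_q)=0$, formula \eqref{angle} gives
\[
\epsilon_2^K(p,q)\le\frac{|p(z_q)|}{\sqrt{w_{m+1}(z_q)}}\le\|p\|_2\,\delta_m(z_q,z_p).
\]
Likewise, Lemma~\ref{lem_zero} and $w_2(x)w_m(x)\le2m\max(1,|x|)^{2m}$ give
\[
\epsilon_1^K(p,q)\le\frac{|p(z_q)|}{\max(1,|z_q|)^m}\le C_{1,m}\|p\|_1\,\chi(z_p,z_q).
\]
The same estimates hold with $p$ and $q$ exchanged. Together with Lemma~\ref{lem_delta}, they prove \eqref{new2} and \eqref{hyp1}.

For optimality, let $\hat p(z)$ denote $|p(z)|/\max(1,|z|)^m$ if $s=1$, and $|p(z)|/\sqrt{w_{m+1}(z)}$ if $s=2$. The quotient $\hat p(z_q)/(\|p\|_s\,\chi(z_p,z_q))$ can be made arbitrarily close to $C_{s,m}$:
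\begin{itemize}
\item for $s=2$, use \eqref{angle} and the limit in Lemma~\ref{lem_delta};
\item for $s=1$ and $m\ge2$, take $p=z^m-1$, $z_p=1$ and $z_q\to1$;
\item for $s=m=1$, take $p=z$, $z_p=0$ and $z_q=1$.
\end{itemize}
Fix such $p,z_p,z_q$, and put $q=T(z-z_q)^n$. The function $\hat p$ is continuous, and the correspondingly normalized modulus of $(z-z_q)^n$ is bounded below outside every neighbourhood of $z_q$. Hence $\epsilon_s^\C(p,q)\to\hat p(z_q)$ as $T\to\infty$. So $C_{s,m}$ cannot be decreased, and by symmetry neither can $C_{s,n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_kappa}]
For positive integers $i,j$ and $|x|=e^t\ne1$, the formula $w_j(x)=e^{(j-1)t}\sinh(jt)/\sinh t$ gives
\[
\frac{w_2(x)w_i(x)w_j(x)}{w_{i+j}(x)}=\frac{2\coth t}{\coth(it)+\coth(jt)}\le\frac{2ij}{i+j},
\]
because $\tanh(j|t|)\le j\tanh|t|$. By continuity the bound holds for all $x\in\C$. Also, \eqref{test} on $\T$ shows that $\|q\|_\infty^2\le\frac{L}{m+\ell}\|S^{(\ell)}\|_2^2$. Insert these two estimates, with $i=n$ and $j=m+\ell$, into Lemma~\ref{lem_zero}. We obtain
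\begin{equation}\label{key}
|q(x)|^2\,\frac{w_{m+\ell}(x)}{w_L(x)}\le C_{1,n}^2\,\chi(x,y)^2\,\|S^{(\ell)}\|_2^2\qquad\text{whenever }q(y)=0 .
\end{equation}
For $x=z_p$ and $y=z_q$, the left side is at least $\gamma_\ell^{-2}$ by \eqref{test}. Thus $\chi(z_p,z_q)\ge1/(C_{1,n}\kappa_\ell)$. By symmetry the same holds with $C_{1,m}$, which proves the first inequality.

The second is a simple case of the argument behind Wielandt's inequality. Let $\xi_p,\xi_q$ be the rows $\pi_L(z_p),\pi_L(z_q)$ scaled to length one. By \eqref{row}, the rows $\xi_pS^{(\ell)}$ and $\xi_qS^{(\ell)}$ are orthogonal. Hence
\[
\frac1{\gamma_\ell}\le\|\xi_pS^{(\ell)}\|_2\le\min_{\lambda\in\C}\|(\xi_p-\lambda\xi_q)S^{(\ell)}\|_2\le\delta_{L-1}(z_p,z_q)\,\|S^{(\ell)}\|_2 ,
\]
and Lemma~\ref{lem_delta} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sph}]
Since $m=n$, we may replace $(p,q)$ by $(p,q)U$ with a unitary $2\times2$ matrix $U$. This changes neither the singular values of $S^{(\ell)}$ nor
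\[
\chi(r(x),r(y))=\frac{|p(x)q(y)-q(x)p(y)|}{\sqrt{|p(x)|^2+|q(x)|^2}\,\sqrt{|p(y)|^2+|q(y)|^2}} .
\]
So we may assume $q(y)=0$. Dividing \eqref{key} by the left inequality in \eqref{test} gives
\[
\chi(r(x),r(y))^2=\frac{|q(x)|^2}{|p(x)|^2+|q(x)|^2}\le n^2\kappa_\ell^2\,\chi(x,y)^2 .
\]
Letting $y\to x$ yields $\nu(r)(x)\le n\kappa_\ell$. Thus $r$ multiplies the lengths of curves on the Riemann sphere by at most $n\kappa_\ell$. The geodesic distance on that sphere is $\arcsin\chi$, so
\[
\frac\pi2=\arcsin\chi(0,\infty)\le n\kappa_\ell\arcsin\chi(z_p,z_q).\qedhere
\]
\end{proof}

\section{Conclusions and open questions}

Enlarging a Sylvester type matrix can increase the norm of its pseudo-inverse by at most the factor $\sqrt2$. It can decrease that norm by an exponentially large factor, although the condition number cannot fall much below the square root of its value for $\ell=0$. Each matrix of the family excludes Froissart doublets through the same inequality, so one may use whichever is best conditioned.

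Two questions remain. When both $d$ and $\ell$ are large, \eqref{RE} determines $R$ only up to a power of $\min(d,\ell+1)$, and we do not know the correct power. Also, the first bound of Theorem~\ref{thm_kappa} has been shown to have the right order only for $m=n$.

\end{document}
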